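\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}\newcommand{\D}{\mathbb D}\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\mathrm d}\newcommand{\ee}{\mathrm e}\newcommand{\ii}{\boldsymbol i}
\newcommand{\one}{\mathbf 1}\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
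\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}

\title{Nonparametric estimation of generic causal random fields\\ without invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in dimension $d\ge2$ the kernel of a generic causal moving average random
field can be recovered, up to sign, from second moments. Neither invertibility nor a finite
order is assumed, and the noise may be Gaussian. The kernels range over a Sobolev-type ball
of order $\beta>d/2+2$, and the results hold on an open and dense subset, which has
probability one whenever the coefficients of the kernel are independent with densities.
For noise with a finite fourth moment and a window of volume $n$, we construct an estimator
that converges on this set at rate $n^{-\beta/(2\beta+d)}$, also if the spectral density has
zeros. The rate is minimax for Gaussian noise. If $\beta>3(d+1)/2$, linear functionals of
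the kernel admit asymptotically normal estimators with rate $n^{-1/2}$. We cover fields on
$\Z^d$ and L\'evy-driven fields on $\R^d$ sampled at a sufficiently high frequency. For
$d=1$ and Gaussian noise, no estimator is consistent on an open and dense set.
\end{abstract}

\section{Introduction}

The second moments of a causal time series do not determine its moving average kernel,
since the zeros of the transfer function inside the unit disc can be moved without changing
the spectral density. There are two standard remedies. One may assume invertibility, as is
done for nonparametric kernel estimation in Brockwell, Ferrazzano and Kl\"uppelberg
\cite{BFK} and for spatial ARMA models in Yao and Brockwell \cite{YB}. Or one may exclude
Gaussian noise and use higher order spectra, following Lii and Rosenblatt \cite{LR}.

Kl\"uppelberg and Pham \cite{KP} found that the causal CARMA random fields of Pham
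\cite{Pham} can behave differently. Under some nondegeneracy conditions they identified
the planar CARMA$(2,1)$ and CARMA$(3,1)$ models from the variogram, and no analog of
invertibility was needed. Their proof solves explicit polynomial systems. In this article we
show that the phenomenon needs no parametric model: it is a generic property of causality in
two or more dimensions.

We consider the random field
\begin{equation}\label{model}
Y(t)=(g*\Lambda)(t)=\int_{\{s\le t\}}g(t-s)\,\Lambda(\dd s),\qquad t\in\G,
\end{equation}
where $\G=\R^d$ and $\Lambda$ is a homogeneous L\'evy basis, or $\G=\Z^d$ and $\Lambda$ is
i.i.d.\ noise. The kernel $g$ is an unknown function on the positive orthant. One ambiguity
exists in every dimension, because passing $g$ through a causal all-pass filter preserves
the variogram. This operation increases a quantity called the delay of $g$. Our first result
is that, for $d\ge2$ and almost every $g$ in a Sobolev-type ball $\Theta$ of order
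$\beta>d/2+2$, there is no other ambiguity among causal kernels of finite delay
(Theorems~\ref{thm:class} and~\ref{thm:generic}). Thus almost every kernel, invertible or
not, is up to sign the unique kernel of minimal delay for its variogram. The reason is that
zeros of the transfer function can only be moved if they form an algebraic hypersurface.
For $d=1$ every zero does so, whereas for $d\ge2$ this is exceptional.

We then prove that the kernel depends in a locally Lipschitz way on the square root of the
spectral density (Theorem~\ref{thm:stable}). This holds on an open and dense set
$\Theta_0\subseteq\Theta$ of full measure. The main difficulty is that for $d\ge2$ the
spectral density has zeros for an open set of kernels, so these cannot be assumed away.
The statistical consequences are the main results of the article. Suppose that $\Lambda$ has
a finite fourth moment and that $Y$ is observed on a cube of volume $n$, with mesh at most
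$n^{-3}$ if $\G=\R^d$. Then a least squares fit with a penalty on the delay estimates every
$g\in\Theta_0$ up to sign with $L^2$-error of order $n^{-\beta/(2\beta+d)}$
(Theorem~\ref{thm:upper}). For Gaussian noise this is optimal on every open set of kernels
(Theorem~\ref{thm:lower}). If $\beta>3(d+1)/2$, one Gauss--Newton step yields asymptotic
normality of all linear functionals at the parametric rate (Theorem~\ref{thm:clt}).

The closest earlier results concern kernels of bounded support. On $\Z^d$ their transfer
functions are polynomials, which are generically irreducible if $d\ge2$. This gives
uniqueness up to sign, shift and reflection; see Bruck and Sodin \cite{BS}, Hayes
\cite{Hayes}, the survey \cite{GKR}, and Sanz and Huang \cite{SH} for $\R^d$. Am\'endola and
Pham \cite{AP} use this argument for moving average random fields of a given finite order.
Theorem~\ref{thm:class} extends the zero-flipping description of that literature to power
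series, for which no factorization into polynomials is available. Its proof uses the slice
technique of Rudin \cite{Rudin}, and the minimum delay principle for $d=1$ is due to Robinson
\cite{Rob}. We are not aware of earlier nonparametric estimation results for non-invertible
Gaussian causal fields.

Section~\ref{sec:pre} introduces the model class. Identifiability is treated in
Section~\ref{sec:id} and stability in Section~\ref{sec:stab}. Section~\ref{sec:spec} provides
error bounds for a spectral estimator, from which the kernel estimators are built in
Section~\ref{sec:est}.

Throughout, $\D$ is the open unit disc, $\T$ the unit circle and $\ii$ the imaginary unit.
For vectors we put $|j|=|j_1|+\dots+|j_d|$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2$, with counting measure on $\Z^d$ and normalized
Haar measure on $\T^d$. Derivatives on $\T^d$ are taken with respect to the angles. The
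Fourier transform is $\tilde g(\omega)=\int_\G g(s)\ee^{-\ii\omega\cdot s}\dd s$. The
constant $C$ may change from line to line.

\section{Preliminaries}\label{sec:pre}

Both index sets can be treated at once by expanding the kernel in an orthonormal basis
$(e_j)_{j\in\mathbb N_0^d}$ of $L^2$ of the orthant. For $\G=\Z^d$ let $e_j=\one_{\{j\}}$.
For $\G=\R^d$ let $e_j(s)=\prod_i\ell_{j_i}(s_i)$, where
$\ell_k(s)=\sqrt2\,\ee^{-s}L_k(2s)\one_{\{s\ge0\}}$ and $L_k$ is the Laguerre polynomial. We
identify a real kernel $g=\sum_ja_je_j$ with its \emph{symbol}
\[
F(z)=\sum_{j\in\mathbb N_0^d}a_jz^j .
\]
The symbols form the real Hilbert space $\cH$ of power series with square summable real
coefficients. They are holomorphic on $\D^d$, have boundary values in $L^2(\T^d)$, and satisfy
$\|F\|=\|g\|$. Put $\zeta_i(\omega)=\ee^{-\ii\omega_i}$ for $\G=\Z^d$ and
$\zeta_i(\omega)=(\ii\omega_i-1)/(\ii\omega_i+1)$ for $\G=\R^d$. Then
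\begin{equation}\label{ft}
\tilde g(\omega)=\tilde e_0(\omega)F(\zeta(\omega)),
\end{equation}
where $\tilde e_0=1$ and $\tilde e_0=\prod_i\sqrt2/(1+\ii\omega_i)$, respectively. The map
$\zeta$ carries $(2\pi)^{-d}|\tilde e_0|^2\dd\omega$ to Haar measure.

\begin{Assumption}\label{A}
The noise $\Lambda$ has mean zero, variance one and a finite fourth cumulant $\kappa_4$ per
unit volume. For given $R>0$ and $\beta>d/2+2$, the symbol belongs to
\[
\Theta=\{F\in\cH\colon\|F\|_{(\beta)}\le R\},\qquad
\|F\|_{(\beta)}^2=\sum_j(1+|j|)^{2\beta}a_j^2 .
\]
\end{Assumption}

This assumption is in force whenever $Y$ or $\Theta$ appears. By \eqref{ft}, knowing the
variogram $\psi(t)=\mathrm{Var}[Y(t)-Y(0)]$ is the same as knowing $f=|F|^2$ on $\T^d$.
The set $\Theta$ is compact in $\cH$, and convergence in $\Theta$ implies convergence in
$C^2(\T^d)$. For differences $H$ of elements of $\Theta$, interpolation gives
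\begin{equation}\label{interp}
\|H\|+\|\nabla H\|\le C\|H\|^{1-1/\beta},\qquad \|H\|_\infty\le C\|H\|^{1-d/(2\beta)} .
\end{equation}
On $\Z^d$ the condition $F\in\Theta$ means polynomial decay of $g$. On $\R^d$ the operator
$\mathcal L=\sum_i(s_i-\partial_is_i\partial_i)$ satisfies $\mathcal Le_j=(2|j|+d)e_j$, and
integration by parts on the orthant produces no boundary terms. Hence
\begin{equation}\label{schwartz}
\|F\|_{(\beta)}\le \|\mathcal L^{\lceil\beta\rceil}g\|<\infty
\end{equation}
if $g$ is the restriction of a Schwartz function to the orthant. This includes all causal
CARMA kernels.

\begin{Definition}
Let $F\in\cH$. For a real polynomial $Q$ of multidegree $k$, put
$Q^*(z)=z^kQ(1/z_1,\dots,1/z_d)$.
\begin{enumerate}
\item The \emph{delay} of $F$ is $D(F)=\sum_j|j|a_j^2$.
\item $F$ is \emph{invertible} if it has no zero in $\D^d$.
\item An \emph{algebraic factor} of $F$ is an irreducible element $Q$ of $\R[z]$ that has a
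zero in $\D^d$ and for which $F/Q$ is holomorphic on $\D^d$.
\item $F$ is \emph{transversal} if $\sum_j|j||a_j|<\infty$ and the differential of
$F\colon\T^d\to\C=\R^2$ has rank two at each of its zeros.
\item An \emph{all-pass filter} is a real rational function that is holomorphic on $\D^d$
and has modulus one almost everywhere on $\T^d$.
\end{enumerate}
\end{Definition}

For $d=1$, having no algebraic factor is the same as being invertible. By a
\emph{coordinate circle} we mean a subset of $\T^d$ on which all coordinates but one are
fixed. The zeros of a transversal symbol on $\T^d$ form a $C^1$-manifold of codimension two,
possibly empty. So almost every coordinate circle, in each direction, contains no zero.

\begin{Example}
Consider a planar CARMA kernel $g(s)=b^\top\ee^{A_1s_1}\ee^{A_2s_2}\mathbf e_p$, where $A_i$
is the companion matrix of the polynomial $\mathsf a_i$. Put
$h(x)=\sum_kb_kx^k/\mathsf a_1(x)$. Since
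$(yI-A_i)^{-1}\mathbf e_p=(1,y,\dots,y^{p-1})^\top/\mathsf a_i(y)$, the resolvent identity
shows that $g$ has the Laplace transform
\[
\frac{\mathsf a_1(y)}{\mathsf a_2(y)}\cdot\frac{h(y)-h(x)}{x-y}.
\]
Hence $g$ is invertible if and only if $h$ is injective on the right half-plane. The
CARMA$(2,1)$ model fitted to cosmic microwave background data in \cite{KP} has $b_1<0<b_0$.
Its function $h$ vanishes at a positive point and at infinity, so this model is not
invertible.
\end{Example}

\section{Identifiability of causal kernels}\label{sec:id}

We begin with an almost everywhere version of the classical fact that separately rational
functions are rational (cf.\ Palais \cite{Pal}).

\begin{Lemma}\label{lem:rat}
Let $F$ be transversal and $0\ne G\in\cH$. Suppose that on almost every coordinate circle, in
each direction, $G/F$ agrees a.e.\ with a rational function without poles on $\T$. Then
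$G/F=P/Q_0$ for coprime real polynomials $P$ and $Q_0$, and $F/Q_0$ is holomorphic on $\D^d$.
\end{Lemma}

\begin{proof}
We show by induction on $d$ that every measurable $\rho$ on $\T^d$ with the stated property
is a.e.\ rational. The case $d=1$ is trivial. Write $z=(x,w)\in\T\times\T^{d-1}$ and let $r_w$
be the rational function that represents $\rho(\cdot,w)$. As a limit of averages over arcs,
$r_w(x)$ is jointly measurable. By Fubini's theorem and the induction hypothesis, there are
distinct $x_0,x_1,\ldots\in\T$ such that each $w\mapsto r_w(x_k)$ is a.e.\ rational.

Fix $m$ and consider the $2m+1$ linear equations
\[
P_m(x_k,w)=r_w(x_k)Q_m(x_k,w),\qquad k=0,\dots,2m,
\]
over the field $\C(w)$, for the $2m+2$ coefficients of $P_m$ and $Q_m$ as polynomials of degree
at most $m$ in $x$. There is a nonzero solution, and necessarily $Q_m\ne0$. If $r_w=p/q$ with
$\deg p,\deg q\le m$, then $qP_m(\cdot,w)-pQ_m(\cdot,w)$ has $2m+1$ roots and vanishes. So
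$\rho=P_m/Q_m$ a.e.\ on $\T\times\{w\colon\deg r_w\le m\}$. These sets increase to a set of
full measure. Rational functions that agree on a set of positive measure are equal, which
completes the induction.

As $F$ and $G$ have real coefficients, $G/F=P/Q_0$ with coprime real polynomials. The
identity $GQ_0=FP$ extends from $\T^d$ to $\D^d$. Thus $F/Q_0=G/P$ is holomorphic outside the
common zeros of $P$ and $Q_0$. This set is empty or has complex codimension two, so it is
removable by Riemann's second extension theorem.
\end{proof}

The next theorem lists all causal kernels of finite delay with a given variogram.

\begin{Theorem}\label{thm:class}
Suppose that $F$ is transversal and that $G\in\cH$ has finite delay. Then $|G|=|F|$ a.e.\ on
$\T^d$ if and only if
\[
G=U\,\frac{Q^*}{Q}\,F,
\]
where $U$ is an all-pass filter and $Q$ is a finite, possibly empty, product of algebraic
factors of $F$ such that $F/Q$ is holomorphic on $\D^d$. Moreover, $D(UF)>D(F)$ for every
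all-pass filter $U\ne\pm1$.
\end{Theorem}

\begin{proof}
Sufficiency is clear since $|Q^*|=|Q|$ on $\T^d$. For necessity we use Carleson's formula
\cite{Car}. It states that, for an outer function $O\in H^2(\D)$ and an inner function $I$
with zeros $\alpha_k$ and singular measure $\sigma$,
\begin{equation}\label{carleson}
D(IO)=D(O)+\int_\T\Big(\sum_k\frac{1-|\alpha_k|^2}{|x-\alpha_k|^2}
+\int_\T\frac{2\,\sigma(\dd y)}{|x-y|^2}\Big)|O(x)|^2\,\dd x ,
\end{equation}
where $D(\sum c_kx^k)=\sum k|c_k|^2$.

Let $|G|=|F|$. On almost every coordinate circle, the restriction of $F$ belongs to the disc
algebra and has no zero on $\T$. It therefore equals $I_0O$, with a finite Blaschke product
$I_0$ and an outer function $O$ such that $|O|\ge c>0$. By Fubini's theorem, the restriction
of $G$ is for almost every circle an $H^2$-function of finite delay with the same modulus. So
it equals $IO$ with $I$ inner. In \eqref{carleson} each zero of $I$ contributes at least
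$c^2$, and $\sigma\neq0$ contributes $\infty$. Hence $I$ is a finite Blaschke product, and
Lemma~\ref{lem:rat} gives $G/F=P/Q_0$.

Write $Q_0=QQ_1$, where $Q$ collects the irreducible factors with a zero in $\D^d$. These are
algebraic factors of $F$. Since $|P|=|Q_0|$ on $\T^d$, the polynomials $PP^*$ and $Q_0Q_0^*$
agree up to monomial factors. Now $Q_0^*$ is coprime to $P^*$ and to all monomials, so it
divides $P$. Thus $U=P/(Q^*Q_1)$ is an all-pass filter, as required.

For the last claim put $F_z(x)=F(xz)$ for $z\in\T^d$ and $x\in\D$. Then
$D(F)=\int D(F_z)\,\dd z$, and likewise for $UF$. If $U\ne\pm1$, then $U_z$ is a nonconstant
finite Blaschke product for almost every $z$. So $D(U_zF_z)>D(F_z)$ by \eqref{carleson}.
\end{proof}

\begin{Definition}\label{def:reg}
A symbol $F\in\Theta$ is \emph{regular} if
\begin{enumerate}
\item[(i)] $F$ is transversal;
\item[(ii)] $\pm F$ are the only $G\in\cH$ with $|G|=|F|$ on $\T^d$ and $D(G)\le D(F)$;
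\item[(iii)] $F$ has no algebraic factor $Q$ for which $F/Q^*$ is holomorphic on $\D^d$.
\end{enumerate}
\end{Definition}

By Theorem~\ref{thm:class}, every transversal $F\in\Theta$ without algebraic factors is
regular. Condition (iii) yields identifiability to first order.

\begin{Lemma}\label{lem:inf}
Suppose that $F$ is regular, $H\in\cH$ and $\Re(\bar FH)=0$ on $\T^d$. Then $H=0$.
\end{Lemma}

\begin{proof}
Assume $H\ne0$. The function $\rho=H/F$ is purely imaginary on $\T^d$. Restrict it to a
typical coordinate circle, and let the polynomial $q$ carry the finitely many zeros of the
restriction of $F$ in $\D$. Then $q\rho\in H^2(\D)$. So $|q|^2\rho$ is purely imaginary and
its Fourier coefficients vanish below $-\deg q$, which makes it a trigonometric polynomial.
Hence $\rho$ is rational without poles on this circle, and Lemma~\ref{lem:rat} gives
$\rho=P/Q_0$ with $F/Q_0$ holomorphic.

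The identity $\rho(1/z)=-\rho(z)$ shows that $Q_0^*$ divides $Q_0$. An irreducible factor of
$Q_0$ with a zero in $\D^d$ would therefore violate (iii). So $Q_0$ has no zero in $\D^d$. By
Hurwitz's theorem it has none in the open disc bounded by almost any coordinate circle. On
such a disc $\rho$ is holomorphic up to the boundary with imaginary boundary values, and hence
constant. It follows that $\rho$ is an imaginary constant. Since $P$ and $Q_0$ are real,
$\rho=0$, a contradiction.
\end{proof}

So far the dimension has played no role. It enters in the following theorem.

\begin{Theorem}\label{thm:generic}
Suppose that $d\ge2$ and that $F$ is a random element of $\Theta$ whose coefficients are
independent and have Lebesgue densities. Then almost surely $F$ is transversal and has no
algebraic factor. In particular, $F$ is almost surely regular, and the regular symbols are
dense in $\Theta$.
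\end{Theorem}

\begin{proof}
We use a dimension count. Let $\mathcal M$ be a $C^1$-manifold of dimension $\nu$ and
$\mathcal P$ the space of real polynomials up to some degree. Let
$\Phi\colon\mathcal M\times\mathcal P\to\R^l$ be $C^1$ and affine in the second variable, with
a linear part of rank larger than $\nu$ everywhere. Locally, $\nu+1$ of the equations $\Phi=0$
define a manifold of dimension $\dim\mathcal P-1$. Hence the projection of $\{\Phi=0\}$ to
$\mathcal P$ is a null set. We apply this conditionally on the coefficients of $F$ outside
$\mathcal P$. All exceptional subsets of $\Theta$ below are $\sigma$-compact, so they are
measurable.

Almost surely $F\ne0$ on $\{\pm1\}^d$. At any other $z\in\T^d$, transversality fails if and
only if
\[
\big(F(z),\,\Re(\ee^{\ii\vartheta}\nabla F(z))\big)=0\in\R^{2+d}
\quad\text{for some }\vartheta\in\R .
\]
As $z\ne\bar z$, there is a complex cubic polynomial with any prescribed value and gradient at
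$z$ that vanishes to second order at $\bar z$. Adding the polynomial with conjugate
coefficients gives a real one with the same value and gradient at $z$. So the rank is $d+2$,
while $(z,\vartheta)$ ranges over a manifold of dimension $d+1$. This proves transversality.

Let $Q$ be an algebraic factor of degree at most $m$, and put $\nu=\binom{m+d}{d}$. Since $Q$
is squarefree over $\C$, it has a zero in $\D^d$ at which some partial derivative, say
$\partial_1Q$, does not vanish. Because $d\ge2$, the implicit function theorem provides
\emph{distinct} points $w_0,\dots,w_\nu\in\D^{d-1}$ with coordinates in
$\mathbb Q+\ii\mathbb Q$, and $x_0,\dots,x_\nu\in\D$, such that
\begin{equation}\label{incid}
Q(x_k,w_k)=0\ne\partial_1Q(x_k,w_k),\qquad k=0,\dots,\nu .
\end{equation}
Then $F(x_k,w_k)=0$ for all $k$. For fixed $m$ and $(w_k)$, the tuples $(Q,x_0,\dots,x_\nu)$
with $Q$ real of degree at most $m$ that satisfy \eqref{incid} form a manifold of real
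dimension $\nu$. The values of real polynomials of degree at most $\nu$ at $\nu+1$ distinct
points span $\C^{\nu+1}$ over $\C$, so evaluation has real rank at least $\nu+1$. The dimension
count applies. There are only countably many choices of $m$, $(w_k)$ and the coordinate
direction, so almost surely there is no algebraic factor.

Finally, let $F'$ have independent coefficients, uniform on
$[-c(1+|j|)^{-\beta-d},c(1+|j|)^{-\beta-d}]$ with $c$ small. Density follows by applying the
result to $(1-\eps)G+\eps F'$ for $G\in\Theta$.
\end{proof}

Symbols with algebraic factors can be regular, too.

\begin{Example}\label{ex}
Let $F=1+z_1+z_2$ and let $R$ be large. On $\R^2$ this is the CARMA$(2,1)$ kernel with
$\mathsf a_1(x)=\mathsf a_2(x)=(x+1)^2$ and $b=(2,6)^\top$. It is not invertible, and it has
the two transversal zeros $(\ee^{\pm2\pi\ii/3},\ee^{\mp2\pi\ii/3})$ on $\T^2$. Both properties
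persist under small perturbations in $\Theta$. The only algebraic factor is $F$ itself. The
polynomial $F^*=z_1z_2+z_1+z_2$ is transversal, vanishes at the origin and has
$D(F^*)=4>2=D(F)$. So $F$ is regular by Theorem~\ref{thm:class}.
\end{Example}

\section{Stability of the factorization}\label{sec:stab}

The derivative of $F\mapsto|F|$ is $H\mapsto\Re(\bar FH)/|F|$, and we want to bound it from
below. Where $\bar F/F$ is continuous this rests on the fact that $H$ and $\bar H$ have their
frequencies in opposite orthants. Near a zero of $F$ we need the following inequality, which
uses causality in two directions at once.

\begin{Lemma}\label{lem:vortex}
Let $\lambda(x,y)=ax+by$, where $a,b\in\C$ are linearly independent over $\R$. There is a
constant $C_\lambda$ such that
\[
\|V\|\le C_\lambda\big\|(\bar\lambda/\lambda)V+\bar V\big\|
\]
for all $V\in L^2(\R^2)$ whose Fourier transform is supported in $[0,\infty)^2$.
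\end{Lemma}

\begin{proof}
Put $E=(\bar\lambda/\lambda)V+\bar V$ and $\lambda=a(x-\alpha y)$, so that $\alpha\notin\R$.
For almost every $y$, the function $V(\cdot,y)$ lies in the Hardy space $H^2_+$ of the upper
half-plane. This space is orthogonal to its complex conjugate.

If $\Im(\alpha y)<0$, then $\bar\lambda/\lambda$ is an inner function of $x$. The two terms of
$E(\cdot,y)$ are then orthogonal, so $\|V(\cdot,y)\|\le\|E(\cdot,y)\|$. If $\Im(\alpha y)>0$,
then $\lambda/\bar\lambda$ is a Blaschke factor, and
\[
V(\cdot,y)=c(y)/\bar\lambda+(\lambda/\bar\lambda)V_1\quad\text{with }c(y)\in\C,\ V_1\in H^2_+ .
\]
Now $E(\cdot,y)=c(y)/\lambda+V_1+\bar V(\cdot,y)$ has the $H^2_+$-component $V_1$, so
$\|V_1\|\le\|E(\cdot,y)\|$. With $c(y)=0$ in the first case, we obtain
$\|V-c/\bar\lambda\|\le\|E\|$ in $L^2(\R^2)$.

The first case, with $x$ and $y$ interchanged, gives $\|V\one_A\|\le\|E\|$ for one of the two
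half-planes $A=\{\pm x>0\}$. Hence $\|(c/\bar\lambda)\one_A\|\le2\|E\|$. By scaling, there is
$\vartheta>0$ such that $\int_{\pm x>0}|\lambda|^{-2}\dd x\ge\vartheta^2\int_\R|\lambda|^{-2}\dd x$
for all $y\ne0$. Therefore $\|c/\bar\lambda\|\le2\|E\|/\vartheta$, and the claim follows.
\end{proof}

\begin{Proposition}\label{prop:lin}
Suppose that $F_0$ is regular. Then there are $C,\delta>0$ and a neighborhood $\cN$ of $F_0$
in $\Theta$ such that
\begin{equation}\label{lin}
\|H\|\le C\Big\|\one_{\{|F|>\tau\}}\frac{\Re(\bar FH)}{|F|}\Big\|,\qquad F\in\cN,\ H\in\cH,
\end{equation}
holds for $\tau=0$, and for every $\tau>0$ with $\tau(\|H\|+\|\nabla H\|)\le\delta\|H\|$.
\end{Proposition}

\begin{proof}
Transversality is an open condition, so we may assume that all $F\in\cN$ are transversal.
Suppose that \eqref{lin} fails for $\tau=0$. Then there are $F_k\to F_0$ and $H_k\in\cH$ with
$\|H_k\|=1$ and
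\begin{equation}\label{contra}
\big\|(\bar F_k/F_k)H_k+\bar H_k\big\|\to0 .
\end{equation}
We have $\bar F_k/F_k\to\bar F_0/F_0$ boundedly and almost everywhere. So every weak limit
point $H$ of $(H_k)$ satisfies $\Re(\bar F_0H)=0$. By Lemma~\ref{lem:inf}, each coefficient
$h_{k,j}$ of $H_k$ tends to zero.

Regard functions on $\T^d$ as periodic functions of $\theta\in\R^d$. Let
$\chi\in C_c^\infty(\R^d)$ be real and $V_k=\chi H_k$, so that
$\tilde V_k(\xi)=\sum_jh_{k,j}\tilde\chi(\xi-j)$. For $v\in(0,\infty)^d$ there is $c>0$ with
$|\xi-j|\ge c|j|$ whenever $\xi\cdot v\le0$ and $j\in\mathbb N_0^d$. Dominated convergence gives
\begin{equation}\label{halfspace}
\|\tilde V_k\one_{\{\xi\cdot v\le0\}}\|
\le\sum_j|h_{k,j}|\,\|\tilde\chi\one_{\{|\xi|\ge c|j|\}}\|\to0 .
\end{equation}
We show that $\|V_k\|\to0$ if $\chi$ is supported close enough to any given point $\theta_0$.
By compactness of the torus this contradicts $\|H_k\|=1$.

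Let $F_0(\theta_0)\ne0$. On a small support and for large $k$, the function $\bar F_k/F_k$ is
within $1/2$ of a constant. By \eqref{halfspace}, $V_k$ and $\bar V_k$ are asymptotically
orthogonal. So \eqref{contra} gives $\|V_k\|\le\frac12\|V_k\|+o(1)$.

Let $F_0(\theta_0)=0$. By transversality there are $v,v'\in(0,\infty)^d$ such that
$a=\partial_vF_0(\theta_0)$ and $b=\partial_{v'}F_0(\theta_0)$ are independent over $\R$. Put
$\lambda(x,y)=ax+by$ and $\eps=1/(8C_\lambda)$, where we may assume $C_\lambda\ge1$. Use the
coordinates $\theta=\theta_0+xv+yv'+t$, with $t$ in a complementary subspace. For large $k$ and
small $t$, the inverse function theorem provides a zero $p_k(t)$ of $F_k(\cdot,\cdot,t)$ near
the origin, continuous in $t$. Put $\lambda_k=\lambda((x,y)-p_k(t))$, with $p_k(t)=0$ for the
remaining $t$. As $F_k\to F_0$ in $C^1$, on a small support and for large $k$ we have
\[
|F_k-\lambda_k|\le\eps|\lambda_k|,\qquad\text{and hence}\qquad
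|\bar F_k/F_k-\bar\lambda_k/\lambda_k|\le4\eps .
\]
By \eqref{halfspace} for $v$ and $v'$, up to an error $o(1)$ in $L^2(\R^d)$ the Fourier
transform of $V_k$ in $(x,y)$ is supported in $[0,\infty)^2$. This property is invariant under
translation. Applying Lemma~\ref{lem:vortex} for each $t$ and integrating, we obtain from
\eqref{contra} that $\|V_k\|\le4\eps C_\lambda\|V_k\|+o(1)$. This settles the case $\tau=0$.

For $\tau>0$ it now suffices to prove, on a possibly smaller $\cN$, that
\begin{equation}\label{thin}
\|H\one_{\{|F|\le\tau\}}\|^2\le C\tau\|H\|(\|H\|+\|\nabla H\|).
\end{equation}
Only small $\tau$ matter. Then $\{|F|\le\tau\}$ is covered by finitely many fixed cubes, on
each of which some $|\partial_i\Re F|$ is bounded from below, uniformly in $F\in\cN$. Within
such a cube, a coordinate circle in direction $i$ meets $\{|F|\le\tau\}$ in a set of length at
most $C\tau$. On that circle $\sup|H|^2\le C\int(|H|^2+|H||\partial_iH|)$. Integration over
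the other coordinates gives \eqref{thin}.
\end{proof}

We now pass to the nonlinear problem. Put $\dist(F,G)=\min(\|F-G\|,\|F+G\|)$, and for
$\eta\ge0$ let $m_\eta(F)=(|F|^2+\eta^2)^{1/2}$ on $\T^d$.

\begin{Theorem}\label{thm:stable}
Suppose that $F_0$ is regular. Then there are $C,\delta_0>0$ and an open neighborhood $\cN$ of
$F_0$ in $\Theta$, on which Proposition~\ref{prop:lin} holds, such that
\[
\dist(F,G)\le C\big(\|m_\eta(G)-m_\eta(F)\|+\eta^\beta\big)
\]
for all $\eta\ge0$, all $F\in\cN$ and all $G\in\Theta$ with $D(G)\le D(F)+\delta_0$. In
particular, $\dist(F,G)\le C\||G|-|F|\|$ for these $F$ and $G$.
\end{Theorem}

\begin{proof}
Otherwise there are $F_k\to F_0$, $G_k\in\Theta$ and $\eta_k\ge0$ with $D(G_k)\le D(F_k)+1/k$
and
\begin{equation}\label{fail}
h_k:=\dist(F_k,G_k)>k\big(\|m_{\eta_k}(G_k)-m_{\eta_k}(F_k)\|+\eta_k^\beta\big).
\end{equation}
Since $h_k$ is bounded, the bracket tends to zero. As $D$ is continuous on the compact set
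$\Theta$, every limit point $G$ of $(G_k)$ has $|G|=|F_0|$ and $D(G)\le D(F_0)$. So $G=\pm F_0$
and $h_k\to0$. After changing signs, $H_k=G_k-F_k$ has norm $h_k$.

Put $\tau_k=ch_k^{1/\beta}$. By \eqref{interp}, inequality \eqref{lin} applies to $H_k$ and
$\tau_k$ if $c$ is small, and $\|H_k\|_\infty=o(\tau_k)$. By \eqref{fail} also
$\eta_k=o(\tau_k)$. For large $k$, we therefore have
$m_{\eta_k}(G_k)+m_{\eta_k}(F_k)\le3|F_k|$ on $\{|F_k|>\tau_k\}$. On this set the identity
$m_{\eta_k}(G_k)^2-m_{\eta_k}(F_k)^2=2\Re(\bar F_kH_k)+|H_k|^2$ gives
\[
\frac{|\Re(\bar F_kH_k)|}{|F_k|}
\le\frac32\,|m_{\eta_k}(G_k)-m_{\eta_k}(F_k)|+\frac{\|H_k\|_\infty}{2\tau_k}\,|H_k| .
\]
Now \eqref{lin} and \eqref{fail} imply $h_k=o(h_k)$, a contradiction.
\end{proof}

Let $\Theta_0$ be the union of these neighborhoods over all regular $F_0$. For $d\ge2$, the set
$\Theta_0$ is open and dense in $\Theta$ and has probability one under every law of
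Theorem~\ref{thm:generic}.

\section{Asymptotic properties of the spectral estimator}\label{sec:spec}

\begin{Assumption}\label{B}
The field is observed on $\{\Delta,\dots,N\Delta\}^d$ and $T=N\Delta\to\infty$. We put $n=T^d$.
If $\G=\Z^d$, then $\Delta=1$. If $\G=\R^d$, then $\Delta\le n^{-3}$.
\end{Assumption}

For $k\in\Z^d$ let $\mu_k$ be the finite signed measure on $\G$ with Fourier transform
$\zeta(\omega)^k$. On $\Z^d$ it is the point mass at $k$. On $\R^d$ it is a product of
convolution powers of $\delta_0-2\ee^{-s}\one_{\{s>0\}}\dd s$ and of its reflection. By
\eqref{ft}, the Fourier coefficients of $f=|F|^2$ are $c_k=\E[Y(t)(\mu_k*Y)(t)]$. With
$Y^\Delta(t)=Y(\Delta\lceil t/\Delta\rceil)$ and $B=(\sqrt T,T-\sqrt T]^d\cap\G$ we estimate them
by
\[
\hat c_k=\frac1{|B|}\int_BY^\Delta(t)\int_{[-\sqrt T,\sqrt T]^d}Y^\Delta(t-s)\,\mu_k(\dd s)\,\dd t .
\]
Fix an even real $w\in C_c^\infty((-1,1)^d)$ with $w=1$ on $[-\frac12,\frac12]^d$, and define
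\[
\hat f_K(z)=\sum_kw(k/K)\,\hat c_k\Re z^k,\qquad W_K(z)=\sum_kw(k/K)z^k,\qquad z\in\T^d .
\]
For real $g_1,g_2\in L^2\cap L^4$ with bounded Fourier transforms, put
\[
S(g_1,g_2)=\frac1{|B|}\int_B(g_1*\Lambda)(t)\,(g_2*\Lambda)(t)\,\dd t-\langle g_1,g_2\rangle .
\]

\begin{Lemma}\label{lem:var}
We have $|B|\,\E[S(g_1,g_2)^2]\le(2\|\tilde g_1\|_\infty^2+|\kappa_4|\|g_1\|^2)\|g_2\|^2$.
\end{Lemma}

\begin{proof}
Put $\gamma_{ab}(t)=\int g_a(s+t)g_b(s)\,\dd s$. The integrand of $S$ is stationary with
covariance
\begin{equation}\label{cov}
\gamma_{11}(t)\gamma_{22}(t)+\gamma_{12}(t)\gamma_{21}(t)
+\kappa_4\int(g_1g_2)(s+t)\,(g_1g_2)(s)\,\dd s .
\end{equation}
The left-hand side of the claim is at most the supremum of the Fourier transform of
\eqref{cov}. The first term has the transform
$(2\pi)^{-d}|\tilde g_1|^2*|\tilde g_2|^2\le\|\tilde g_1\|_\infty^2\|g_2\|^2$. The other two have
$L^1$-norms at most $\|\gamma_{12}\|^2\le\|\tilde g_1\|_\infty^2\|g_2\|^2$ and
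$|\kappa_4|\|g_1\|^2\|g_2\|^2$.
\end{proof}

For a trigonometric polynomial $\phi$ with real coefficients, let $g_\phi$ be the function with
Fourier transform $\tilde e_0\cdot(\phi F)\circ\zeta$. Then $\|g_\phi\|=\|\phi F\|$. Both $g$ and
$g_\phi$ belong to $L^4$ by the Hausdorff--Young inequality. The next result shows that
$\hat f_K$ is more accurate where $f$ is small.

\begin{Proposition}\label{prop:spec}
Suppose that Assumptions~\ref{A} and~\ref{B} hold, $K\to\infty$ and $K^{2d+1}=o(n)$. Put
$m=m_{1/K}(F)$. Then $\hat f_K-f=X+X'$, where
\[
X(z)=S(g,g_{\phi_z}),\qquad\phi_z(x)=\tfrac12\big(W_K(xz)+W_K(x\bar z)\big),
\]
with componentwise products, and uniformly in $F\in\Theta$,
\[
\E\|X/m\|^2\le CK^d/n,\qquad\E\|X'/m\|\le CK^{-\beta}+o(n^{-1/2}).
\]
\end{Proposition}

\begin{proof}
Poisson summation gives $|W_K(\ee^{\ii\theta})|\le CK^d(1+K|\theta|)^{-d-2}$ on $[-\pi,\pi]^d$.
As $F$ is Lipschitz, $m(z\ee^{\ii\theta})\le Cm(z)(1+K|\theta|)$. Also $m(\bar z)=m(z)$. It
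follows that
\begin{equation}\label{weight}
\|\phi_zF\|\le CK^{d/2}m(z),\qquad
\|m^{\pm1}\,W_K*(m^{\mp1}u)\|\le C\|u\|\quad\text{for }u\in L^2(\T^d).
\end{equation}
The first inequality and Lemma~\ref{lem:var} give the bound for $X$.

Define $\check c_k$ like $\hat c_k$, but with $Y$ in place of $Y^\Delta$ and without truncating
$\mu_k$. The corresponding estimator is $\check f_K=W_K*f+X$. Hence
$X'=(W_K*f-f)+(\hat f_K-\check f_K)$.

Let $F_1$ be the part of $F$ with $|j|\le K/2$, and let $F_2=F-F_1$. Then
$\|F_2\|\le CK^{-\beta}$ and $\|F_2\|_\infty\le C/K$. Convolution with $W_K$ leaves $|F_1|^2$
unchanged, and $|f-|F_1|^2|\le Cm|F_2|$. So \eqref{weight} gives
$\|(W_K*f-f)/m\|\le CK^{-\beta}$.

Note that $K=o(\sqrt T)$. On $\Z^d$ this implies $\hat f_K=\check f_K$ for large $n$. Let
$\G=\R^d$. In one dimension and for $k\ge0$ we have $\int\ee^{s/2}|\mu_k|(\dd s)\le5^k$ and
$\mu_k=\delta_0-\sqrt2\sum_{j<k}\ell_j(s)\,\dd s$. Using the Cauchy--Schwarz inequality on
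$[0,4k]$ and the exponential bound beyond, we see that $\mu_k$ has total variation at most
$3k+2$. Furthermore, \eqref{ft} gives $\psi(t)\le2\|F\|_\infty^2(1-\ee^{-|t|})$, so
$\E[(Y(t)-Y^\Delta(t))^2]\le C\Delta$. For $k\in[-K,K]^d$ we obtain
\[
\E|\hat c_k-\check c_k|\le C\big(K^d\Delta^{1/2}+5^{dK}\ee^{-\sqrt T/2}\big).
\]
There are at most $CK^d$ such $k$, and $1/m\le K$. Since $\Delta^{1/2}\le n^{-3/2}$ and
$K^{2d+1}=o(n)$, we conclude that $\E\|(\hat f_K-\check f_K)/m\|=o(n^{-1/2})$.
\end{proof}

\section{Estimation of the kernel}\label{sec:est}

Let $r_n=n^{-\beta/(2\beta+d)}$, $K=\lceil n^{1/(2\beta+d)}\rceil$ and $\eta=1/K$. Our estimator
is a measurable minimizer
\begin{equation}\label{est}
\hat F_n\in\operatorname*{argmin}_{G\in\Theta}
\Big\{\big\|m_\eta(G)-(\max(\hat f_K,0)+\eta^2)^{1/2}\big\|+\eta D(G)\Big\}.
\end{equation}
It exists because the criterion is continuous on the compact set $\Theta$. The estimator does
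not use $\Theta_0$. As in exact penalty methods, the norm is not squared. The penalty then
selects the kernel of minimal delay without affecting the rate.

\begin{Theorem}\label{thm:upper}
Suppose that $d\ge2$ and that Assumptions~\ref{A} and~\ref{B} hold. Then for every compact set
$\mathcal K\subseteq\Theta_0$ there is a constant $C$ such that
\[
\limsup_{n\to\infty}\sup_{F\in\mathcal K}\PP_F\big[\dist(\hat F_n,F)>xr_n\big]\le C/x,
\qquad x>0 .
\]
\end{Theorem}

\begin{proof}
It suffices to consider one neighborhood $\cN$ from Theorem~\ref{thm:stable}. Let $\eps_n$ be
the norm in \eqref{est} at $G=F$. Then $\eps_n\le\|(\hat f_K-f)/m_\eta(F)\|$, so
Proposition~\ref{prop:spec} gives $\E\eps_n\le Cr_n$. Comparing $\hat F_n$ with $F$ in
\eqref{est} yields
\[
\|m_\eta(\hat F_n)-m_\eta(F)\|+\eta D(\hat F_n)\le2\eps_n+\eta D(F).
\]
Since $r_n=o(\eta)$, the event $\{2\eps_n\le\delta_0\eta\}$ has probability tending to one,
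uniformly in $F$. On this event $D(\hat F_n)\le D(F)+\delta_0$, so Theorem~\ref{thm:stable}
applies. The Cauchy--Schwarz inequality gives $|D(F)-D(G)|\le2R\dist(F,G)$ on $\Theta$. Hence
\[
\dist(\hat F_n,F)\le C\big(2\eps_n+2R\eta\dist(\hat F_n,F)+\eta^\beta\big).
\]
For large $n$ the middle term can be absorbed on the left. Markov's inequality finishes the
proof.
\end{proof}

The rate cannot be improved uniformly on any open set.

\begin{Theorem}\label{thm:lower}
Suppose that Assumptions~\ref{A} and~\ref{B} hold and that $\Lambda$ is Gaussian. For every
nonempty open subset $\cN$ of $\Theta$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{\hat F}\sup_{F\in\cN}\PP_F\big[\dist(\hat F,F)\ge cr_n\big]>0,
\]
where the infimum is taken over all estimators.
\end{Theorem}

\begin{proof}
Choose $0\ne F_0\in\cN$ with $\|F_0\|_{(\beta)}<R$ whose kernel $g_0$ has compact support. On
$\Z^d$ a polynomial will do. On $\R^d$ we cut off a finite Laguerre sum smoothly and use
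\eqref{schwartz}. Put $p(z)=\prod_i(1-z_i)$. For $\sigma\in\{0,1\}^{K^d}$ define
\[
F_\sigma=F_0(1+h_\sigma),\qquad h_\sigma=\eps n^{-1/2}pq_\sigma,\qquad
q_\sigma(z)=\sum_{j\in\{0,\dots,K-1\}^d}\sigma_jz^{\nu j}.
\]
Here the integer $\nu$ is fixed so large that the average of $|pF_0|^2$ over all coordinatewise
rotations by $\nu$th roots of unity is everywhere at least $\frac12\|pF_0\|^2$. Since $q_\sigma$
is invariant under these rotations,
\begin{equation}\label{sep}
\|F_\sigma-F_{\sigma'}\|^2\ge\tfrac12\|pF_0\|^2\eps^2n^{-1}|\sigma-\sigma'| .
\end{equation}
We have $\|F_0h_\sigma\|_{(\beta)}\le C\eps n^{-1/2}K^{\beta+d/2}\le C\eps$ and
$\|h_\sigma\|_\infty\le CK^dn^{-1/2}\to0$. For small $\eps$ and large $n$, all $F_\sigma$
therefore lie in $\cN$ and satisfy $\dist(F_\sigma,F_{\sigma'})=\|F_\sigma-F_{\sigma'}\|$.

Under $F_\sigma$ the covariance of $Y(t)$ and $Y(t')$ is
$\langle(I+A_\sigma)g_0(t-\cdot),g_0(t'-\cdot)\rangle$, where $A_\sigma$ is the convolution
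operator with multiplier $|1+h_\sigma\circ\zeta|^2-1$. Let $\lambda_i$ be the eigenvalues of the
compression of $A_\sigma$ to the span of the functions $g_0(t-\cdot)$, with $t$ an observation
site. For large $n$ we have $|\lambda_i|\le1/2$. These functions are supported in a cube $B'$
of volume at most $Cn$, and $|p\circ\zeta|\le C|\tilde e_0|$. So the Kullback--Leibler
divergence of the sample under $F_\sigma$ from the sample under $F_0$ is
\[
\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\|A_\sigma\one_{B'}\|_{\mathrm{HS}}^2
\le Cn\int|h_\sigma\circ\zeta|^2\,\dd\omega\le C\eps^2K^d .
\]
By the Varshamov--Gilbert bound there are more than $2^{K^d/8}$ vectors $\sigma$, including $0$,
with mutual distances $|\sigma-\sigma'|\ge K^d/8$. By \eqref{sep} the corresponding symbols are
$2cr_n$ apart for some $c>0$. For small $\eps$ the divergences are below one tenth of the
logarithm of their number. Under these conditions the maximal error probability is bounded away
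from zero; see Lemma~2.9 and Theorem~2.5 in Tsybakov \cite{Tsy}.
\end{proof}

We turn to linear functionals $\langle F,\Psi\rangle$ with $\Psi\in\cH$, such as single
coefficients or integrals of $g$ over bounded sets. Following Le Cam's one-step method, we
correct $\hat F_n$ by a linear least squares fit to an undersmoothed spectral estimator. Choose
the sign of $\hat F_n$ so that $\hat F_n(0)\ge0$. From now on let
$K=\lceil n^{1/(2\beta-1)}\rceil$, $\eta=1/K$ and $M=K/\log n$. Let $\Pi$ be the projection onto
the space $\cH_M$ of real polynomials of total degree at most $M$. Put
$J_GH=\Re(\bar GH)/m_\eta(G)$, and let $J_G^+$ be the Moore--Penrose inverse of the restriction of
$J_G$ to $\cH_M$. With $G=\Pi\hat F_n$ we define
\[
\hat F_n^{(1)}=G+J_G^+\Big[\frac{\hat f_K-|G|^2}{2m_\eta(G)}\Big].
\]
For $F\in\Theta_0$, the operator $JH=\Re(\bar FH)/|F|$ from $\cH$ to real $L^2(\T^d)$ is bounded
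from below by Proposition~\ref{prop:lin}. Hence $J^\top J$ is invertible, where $J^\top$ is the
adjoint.

\begin{Theorem}\label{thm:clt}
Suppose that $d\ge2$, that Assumptions~\ref{A} and~\ref{B} hold with $\beta>3(d+1)/2$, and that
$F\in\Theta_0$ satisfies the sign convention $F(0)>0$. Let $\Psi\in\cH$ and
$\varphi=J(J^\top J)^{-1}\Psi$. Then $\sqrt n\,\langle\hat F_n^{(1)}-F,\Psi\rangle$ converges in
distribution to a centered normal law with variance
\[
\frac12\int_{\T^d}v\,|F|^2\varphi^2\,\dd z+\frac{\kappa_4}4\langle F,\Psi\rangle^2,
\]
where $v=1$ if $\G=\Z^d$ and $v(z)=2^{-d}\prod_i|1-z_i|^2$ if $\G=\R^d$.
\end{Theorem}

\begin{proof}
We have $K^{3d+2}=o(n)$ and $M^{-\beta}=o(n^{-1/2})$. Put $H=F-G$ and $m=m_\eta(F)$. By
Theorem~\ref{thm:upper} and \eqref{interp},
\[
\|H\|=O_\PP(K^{d/2}n^{-1/2}),\qquad
\delta_n:=K\|H\|_\infty=O_\PP(K^{d+1}n^{-1/2})=o_\PP(K^{-d/2}).
\]
Since $\eta M\to0$, inequality \eqref{lin} with $\tau=\eta$ shows that $J_F$ is bounded from
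below on $\cH_M$, uniformly for large $n$. The operator norm of $J_G-J_F$ and
$\|m/m_\eta(G)-1\|_\infty$ are at most $C\delta_n$. So, with probability tending to one, $J_G$ is
also bounded from below on $\cH_M$, and $J_G^+-J_F^+$ has norm at most $C\delta_n$. In the
notation of Proposition~\ref{prop:spec},
\[
\frac{\hat f_K-|G|^2}{2m_\eta(G)}=J_G\Pi H+J_G(F-\Pi F)+\frac{|H|^2+X+X'}{2m_\eta(G)} .
\]
Each of $\|F-\Pi F\|$, $\|X'/m\|$, $\delta_n\|H\|$ and $\delta_n\|X/m\|$ is $o_\PP(n^{-1/2})$.
Therefore
\begin{equation}\label{expansion}
\big\|\hat F_n^{(1)}-F-J_F^+[X/(2m)]\big\|=o_\PP(n^{-1/2}).
\end{equation}

Let $\Phi=(J^\top J)^{-1}\Psi$, and let $\Phi_n\in\cH_M$ solve $\Pi J_F^\top J_F\Phi_n=\Pi\Psi$.
As $n\to\infty$, we have $J_F\to J$ and $J_F^\top\to J^\top$ strongly. So
$\Pi J_F^\top J_F(\Phi_n-\Pi\Phi)\to0$, and the uniform lower bound gives $\Phi_n\to\Phi$. Thus
$\varphi_n=J_F\Phi_n\to\varphi$. These functions are real and invariant under $z\mapsto\bar z$.
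By the formula for $X$,
\[
\big\langle J_F^+[X/(2m)],\Psi\big\rangle=\big\langle X,\varphi_n/(2m)\big\rangle
=S(g,g_{\phi_n}),\qquad\phi_n=W_K*\frac{\varphi_n}{2m}.
\]
The operators $u\mapsto F\cdot W_K*(u/m)$ are uniformly bounded by \eqref{weight}. They converge
to multiplication by $F/|F|$ on the dense set of functions that vanish near the zeros of $F$.
Hence $g_{\phi_n}$ converges in $L^2$ to the function $g_\infty$ with Fourier transform
$\tilde e_0\cdot(F\varphi/(2|F|))\circ\zeta$.

There are bounded real functions $g_1,g_2$ with compact support for which
$\|\tilde g-\tilde g_1\|_\infty$, $\|g-g_1\|$ and $\|g_\infty-g_2\|$ are arbitrarily small. For
$g_1$, truncate the series $\sum a_je_j$ and then cut off. By Lemma~\ref{lem:var}, the upper
limit of $n\,\E[(S(g,g_{\phi_n})-S(g_1,g_2))^2]$ is then arbitrarily small. The integrals of
$(g_1*\Lambda)(g_2*\Lambda)$ over unit cubes form a stationary field with finite variance and a
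finite range of dependence. By the central limit theorem for such fields (Ros\'en \cite{Ros}),
$\sqrt n\,S(g_1,g_2)$ is asymptotically normal. Its limiting variance is the integral of
\eqref{cov}, namely
\[
(2\pi)^{-d}\int\Big(|\tilde g_1\tilde g_2|^2+\big(\tilde g_1\overline{\tilde g_2}\big)^2\Big)
\dd\omega+\kappa_4\langle g_1,g_2\rangle^2 .
\]
This expression is continuous under the approximation. So $\sqrt n\,S(g,g_{\phi_n})$ is
asymptotically normal, with variance equal to its value at $(g,g_\infty)$. Finally,
\[
\tilde g\,\overline{\tilde g_\infty}=\tfrac12|\tilde e_0|^2(|F|\varphi)\circ\zeta,\qquad
|\tilde e_0|^2=v\circ\zeta,\qquad
\langle g,g_\infty\rangle=\tfrac12\langle JF,J\Phi\rangle=\tfrac12\langle F,\Psi\rangle .
\]
Together with \eqref{expansion} this proves the theorem.
\end{proof}

\begin{Remark}
\begin{enumerate}
\item The restriction to $d\ge2$ is necessary. Let $d=1$, and let $F\ne0$ be non-invertible
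with $\|F\|_{(\beta)}<R$. Then $F$ is divisible by a real Blaschke product $I$ of degree one or
two. Moving its zeros slightly gives $I'$ such that $FI'/I\ne\pm F$ lies in $\Theta$, is
arbitrarily close to $F$, and defines the same Gaussian law. Every open dense subset of $\Theta$
contains such an $F$, since non-invertibility persists near a nonzero symbol by Hurwitz's
theorem. So no estimator is consistent on such a set.
\item The mesh condition in Assumption~\ref{B} has not been optimized. If only $\Delta\to0$ and
$T\to\infty$, one can use a smaller window that satisfies it, and $\hat F_n$ remains consistent
on $\Theta_0$. The estimator requires $\beta$ and $R$. Problem \eqref{est} is not convex, and we
make no claim about its computational cost.
\item The results are generic and do not cover every parametric submodel. On $\R^d$ we have
$g(0)=2^{d/2}F(1,\dots,1)$, and a zero at this point is never transversal. Thus CARMA$(p,q)$
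kernels with $q<p-1$ are not regular. For transversal rational symbols, regularity can be
checked with Theorem~\ref{thm:class}, as in Example~\ref{ex}.
\end{enumerate}
\end{Remark}

\end{document}
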